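\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deep ReLU Nets Do Not Oscillate:\\ Convergence of Training without Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural nets are trained by following gradients, yet it is not known in general whether this process settles down. General convergence theorems assume that the weights stay bounded, and for ReLU nets this can fail even under the square loss. We prove that the training predictions of a ReLU net converge under gradient flow on the square loss, for every depth, width, number of outputs, finite dataset and initialisation, whether or not the weights are bounded. We also prove that the activation pattern on the training set changes only finitely many times, and that every semialgebraic statistic of the weights, such as the output at a test point, is eventually monotone. These results follow from a general theorem: a gradient trajectory of a locally Lipschitz, globally subanalytic function enters and leaves each globally subanalytic set only finitely many times. The function need not be smooth, and the trajectory need not be bounded or unique.
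\end{abstract}

\section{Introduction}\label{sec:intro}

Much of deep learning theory studies the function that a network has learned at the end of training. This presupposes that the predictions have a limit. The loss decreases along gradient flow and therefore converges. If its limit is positive, however, the square loss only confines the vector of training predictions to a neighbourhood of a sphere, around which it might wander forever.

The usual way to exclude such behaviour is the {\L}ojasiewicz inequality \cite{loj,kurdyka}. Its nonsmooth extensions, and the associated chain rules, cover ReLU nets \cite{bdls,davis,boltepauwels}, and it has recently been carried over to discrete subgradient steps \cite{laisong}. The resulting convergence theorems assume that the weights remain bounded.

For linear nets, boundedness can be proved \cite{bah,joszli}. For ReLU nets it can be false. The infimum of the loss need not be attained \cite{lim}, and gradient flow can escape to infinity \cite{gallon}. Section \ref{sec:example} gives an example with three samples. Convergence is known for special data, such as orthogonal or weakly correlated inputs \cite{boursier,dana}.

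When the weights diverge, existing results describe their direction. Ji and Telgarsky \cite{jitelgarsky} prove directional convergence for homogeneous classifiers that have already separated the data, and Grandjean \cite{grandjean} proves it for smooth semialgebraic functions. In regression this does not determine the predictions, which are then small differences of large terms.

A related question concerns the activation pattern. With its gates held fixed, a ReLU net acts on each sample as a linear net. Basu et al.\ \cite{basu} derive balance relations between layers on time windows where the gates are assumed constant, and Le and Jegelka \cite{lejegelka} obtain matrix invariants for units that are assumed to be stably activated. We know of no general result that excludes infinitely many switches, even within a finite time.

The closest mathematical work is the proof by Kurdyka, Mostowski and Parusi\'nski \cite{kmp,kp} that a convergent analytic gradient trajectory has a limiting secant. The stronger assertion that it cannot oscillate across a subanalytic set is a classical conjecture \cite{moussu,kmp}. The published cases that we know of concern low dimensions \cite{sanz,fortunysanz,grandjeansanz}. For networks one needs this assertion in every dimension, for discontinuous gradients, and at infinity.

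We prove it in this generality. As a consequence, the training predictions of every ReLU net converge under the square loss, and its gates switch finitely many times. The method is to follow the trajectory relative to a moving submanifold, and to show that the motion of the submanifold can feed only a limited amount of energy into the transverse directions.

Section \ref{sec:tame} proves the general theorem and section \ref{sec:relu} applies it to ReLU nets. Section \ref{sec:example} contains the example, and section \ref{sec:concl} discusses what remains open.

\section{Tame Gradient Flows}\label{sec:tame}

We call a set or map \emph{tame} if it is globally subanalytic. Semialgebraic objects are tame, as are restrictions of analytic functions to compact boxes. We use the following standard facts \cite{vdm}.
\begin{itemize}
\item Anything defined from tame objects by a first-order formula is tame. Tame choice and $C^3$ cell decomposition are available.
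\item A tame subset of $\R^k$ of measure zero, in particular the boundary of a tame set, has dimension less than $k$. For nonempty tame $M$ we have $\dim(\overline M\setminus M)<\dim M$.
\item The curves in a tame family have a bounded number of monotone pieces.
\item Every tame set is a finite union of \emph{sheets} \cite{kp}. A $k$-dimensional sheet is, in suitable orthonormal coordinates, the graph of a tame $C^3$ map with bounded derivative over an open subset of $\R^k$.
\end{itemize}
A nonempty closed tame subset of $\R^k$ of dimension less than $k$ is called \emph{thin}. We write $d(\cdot,M)$ for the distance to $M$.

Let $f:\R^n\to\R$ be tame and locally Lipschitz. A \emph{gradient} of $f$ is a tame vector field $g$, possibly discontinuous, such that every absolutely continuous curve $\gamma$ satisfies
\begin{equation}\label{eq:chain}
(f\circ\gamma)'=\ip{g(\gamma)}{\gamma'}\quad\text{almost everywhere.}
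\end{equation}

\begin{theorem}\label{thm:main}
Let $g$ be a gradient of $f$, let $T\le\infty$, and let $\theta:[0,T)\to\R^n$ be locally absolutely continuous with $\theta'=-g(\theta)$ almost everywhere. For every tame set $\mathcal A$, either $\theta(t)\in\mathcal A$ for all $t$ near $T$, or $\theta(t)\notin\mathcal A$ for all $t$ near $T$.
\end{theorem}

We first bound the distance that the flow can travel inside a family of small fibres. We then construct two such families around a sheet, and finish by induction on the dimension of the sheet. The starting point is a standard consequence of the preparation theorem.

\begin{lemma}\label{lem:log}
Let $\phi$ be a tame function on an open set $U\subset\R^k$, $k\ge1$. There are a thin set $\Sigma$ and a constant $C$ such that, on $U\setminus\Sigma$, the function $\phi$ is $C^1$ and $|\nabla\phi|\le C|\phi|/d(\cdot,\Sigma)$.
\end{lemma}

\begin{proof}
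Fix a coordinate $a_j$ and write $a'$ for the others. The preparation theorem \cite{lionrolin,vds} states that the domain of a tame function is covered by finitely many tame sets, on each of which the function has the form $A(a')|a_j-\vartheta(a')|^{l}\,V(a)$. Here $A,\vartheta$ are tame, $l$ is rational and $1/2\le V\le2$. Apply this to $\phi$ and $\partial_j\phi$ for every $j$. Let $\Sigma$ contain $\partial U$, the boundaries of all pieces, the graphs of all $\vartheta$, and the points where $\phi$ is not $C^1$.

Consider the segment of length $d(a,\Sigma)/2$ leaving $a$ in direction $j$. On it, $\phi$ and $\partial_j\phi$ keep their signs and change by a bounded factor. The mean value theorem gives the claim.
\end{proof}

Let $B\subset\R^k$ be open and tame. A \emph{type} $p$ on $B$ is an ultrafilter of tame subsets of $B$, none of which has dimension less than $k$. A statement holds \emph{near $p$} if it holds on some member of $p$. Every tame function is $C^3$ and of constant sign near $p$, and has a limit in $[-\infty,\infty]$ along $p$. The symbols $O$ and $o$ refer to $p$. The letters $\lambda$ and $\Lambda$ always denote \emph{bounded} tame functions on $B$, and $\lambda$ may be vector valued.

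A \emph{chart} at $p$ consists of a tame Riemannian metric on $B$, a tame function $h>0$ on $B$, a unit sphere or closed unit ball $Z$, and a tame $C^1$ map $X:B\times Z\to\R^n$. We require the following for $w$ near $p$ and all $\zeta\in Z$.
\begin{itemize}
\item[(C1)] $dX(v,\eta)=Iv+h(J\eta+Rv)$, where the linear maps $I,J,R$ are tame in $(w,\zeta)$. The map $I$ is an isometry of $T_wB$ into $\R^n$. The map $J$ sends $T_\zeta Z$ onto the orthogonal complement of the range of $I$, and $|\eta|/2\le|J\eta|\le2|\eta|$.
\item[(C2)] $I^TR$ is symmetric, and $|Rv|\le|d\lambda_0(v)|$ for some fixed $\lambda_0$.
\item[(C3)] $h|\nabla\phi|=O(|\phi|)$ for every tame function $\phi$ on $B$.
\end{itemize}
For a tame function $m$ on $B$, put $D_m\phi=-\ip{\nabla m}{\nabla\phi}$. Applying (C3) to $\lambda-\lim_p\lambda$, and then to $m-\tilde m$, gives
\begin{equation}\label{eq:small}
h|\nabla\lambda|=o(1),\qquad D_m\lambda-D_{\tilde m}\lambda=o(|m-\tilde m|/h^2).
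\end{equation}

Put $F=f\circ X$, and define $\nabla_wF$ and $\nabla_\zeta F$ by
\[
\ip{\nabla_wF}{v}+\ip{\nabla_\zeta F}{\eta}=\ip{g(X)}{dX(v,\eta)}.
\]
Let $s=|\nabla_\zeta F|$ be the slope in the fibre and let $\nu=s/h^2$. Write $R=IS+JA$. Then $S$ is symmetric, $|Sv|\le|d\lambda_0(v)|$ and $|Av|\le2|d\lambda_0(v)|$, so $hS$ and $hA$ tend to zero. Since $dX(v,\eta)=I(1+hS)v+hJ(\eta+Av)$, the solution of $dX(\dot w,\dot\zeta)=-g$ is
\begin{equation}\label{eq:flow}
\dot w=-(1+hS)^{-2}(\nabla_wF-A^T\nabla_\zeta F),\qquad
\dot\zeta=-h^{-2}(J^TJ)^{-1}\nabla_\zeta F-A\dot w .
\end{equation}
A dot will denote the derivative along this tame vector field. An \emph{arc} is a locally absolutely continuous curve $(w(t),\zeta(t))$ that solves (\ref{eq:flow}) almost everywhere.

A \emph{section} is a tame map $\zeta=\sigma(w)$ defined near $p$, and a subscript $\sigma$ denotes restriction to its graph. By (\ref{eq:chain}) on coordinate lines, the identity
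\begin{equation}\label{eq:section}
\nabla F_\sigma=\nabla_wF+d\sigma^T\nabla_\zeta F
\end{equation}
holds almost everywhere, and hence near $p$.

Tame choice gives a \emph{section principle}. Suppose that a tame inequality, or an estimate $P=O(Q)$ between tame functions, holds along every section with graph in a given tame set. Then it holds on that whole set near $p$, uniformly in $\zeta$. For an inequality, choose a section of violating points. For an estimate, choose a section on which $|P/Q|$ is at least half its supremum over the fibre. If that supremum is infinite, make $|P/Q|$ exceed a tame function tending to infinity. (Such a function exists unless $B$ is a point. In that case $\dot w=0$, and the estimate for which we use the principle is trivial.)

The next lemma is a {\L}ojasiewicz inequality with parameters. Its proof is the valley-line argument of \cite{kurdyka,dacunto}.

\begin{lemma}\label{lem:levels}
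Near $p$ there are tame $C^1$ \emph{levels} $\min_\zeta F=e_1(w)<\dots<e_N(w)=\max_\zeta F$, a constant $0<c\le1$, and a continuous tame function $\Psi(w,y)$ on $e_1\le y\le e_N$, with the following properties. We have $\Psi(w,e_i)=i$. In each open strip $e_i<y<e_{i+1}$, the function $\Psi$ is $C^1$ with $\partial_y\Psi>0$. Moreover,
\[
s\,\partial_y\Psi(w,F)\ge c\ \text{ when $F$ is not a level},\qquad s\ge c\min_i|F-e_i|.
\]
\end{lemma}

\begin{proof}
Let $\mu(w,y)=\inf\{s(w,\zeta):F(w,\zeta)=y\}$. For fixed $w$, it vanishes at only finitely many $y$. Otherwise it vanishes on an interval, and we can choose a tame family $\gamma_\tau(y)\in Z$ on which $F=y$ and $s\le\tau$. By (\ref{eq:chain}), $|\gamma_\tau'|\ge1/\tau$ almost everywhere. This is impossible as $\tau\to0$, because these curves are bounded and have a bounded number of monotone pieces.

Where $0<\mu<\infty$, choose a tame $\gamma(w,y)\in Z$ with $F=y$ and $s\le2\mu$. Cell decomposition gives levels such that, on each strip, one of two things happens. Either $\mu=\infty$, or $\mu$ is positive and finite, and $\mu$ and all coordinates $\gamma_j$ are $C^1$ and monotone in $y$. In the first case take $\Psi$ affine in $y$.

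In the second case, (\ref{eq:chain}) gives $1/\mu\le2|\partial_y\gamma|$. Consider $y/(e_{i+1}-e_i)+\sum_j\pm\gamma_j$, with signs that make every term nondecreasing. Its total increase across the strip lies between $1$ and $2n+1$. Normalise it affinely to run from $i$ to $i+1$, and call the result $\Psi$. This gives the first inequality, and monotonicity in $y$ gives joint continuity at the levels. Finally, $1/\mu$ is monotone and has bounded integral across the strip. Hence $1/\mu\le C/\min_i|y-e_i|$, which is the second inequality.
\end{proof}

We now show that the motion of $w$ is essentially determined by the value of $F$, and that steep ranges of values can only be crossed downwards.

\begin{lemma}\label{lem:drift}
Let $m$ be a tame function on $B$.
\begin{itemize}
\item[(i)] Uniformly in $\zeta$, we have $\dot w=-\nabla m+O\big(h(\nu+|F-m|/h^2+|D_m\lambda_0|)\big)$.
\item[(ii)] Let $\Theta=\psi(w,F)$, with $\psi$ tame and $C^1$. Along a section on which $\Theta$ is bounded and $s\,\partial_y\psi$ is bounded below by a positive constant, there is a $\lambda$ with $\dot\Theta\le s\,\partial_y\psi\,(|\dot\lambda|-\nu/4)$. Along a section on which $F=m$, there is a $\lambda$ with $\dot F-\dot m\le s(|\dot\lambda|-\nu/4)$.
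\item[(iii)] Let $\Delta>0$ be tame and $\Theta=(F-m)/\Delta$. Suppose that $D_m\lambda=o(\Delta/h^2)$ for every $\lambda$, and that $s/\Delta$ is bounded below by a positive constant where $\Theta\in[\alpha_1,\alpha_2]$. Then, near $p$, we have $\dot\Theta<0$ where $\Theta\in[\alpha_1,\alpha_2]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along a section, (\ref{eq:section}) and (C3) give
\[
\nabla_wF-\nabla m=\nabla(F_\sigma-m)-d\sigma^T\nabla_\zeta F=O\big((|F-m|+s)/h\big).
\]
By the section principle this estimate is uniform. Also $A^T\nabla_\zeta F=O(s/h)$, and
\[
(1+hS)^{-2}\nabla m-\nabla m=O(h|S\nabla m|)=O(h|D_m\lambda_0|).
\]
Substitute these in (\ref{eq:flow}).

(ii) By (\ref{eq:flow}) and (\ref{eq:section}),
\[
\dot F-dF_\sigma(\dot w)=\ip{\nabla_\zeta F}{\dot\zeta-d\sigma(\dot w)}\le s\big(2|\dot\lambda_0|+|d\sigma(\dot w)|-\nu/4\big).
\]
This proves the second assertion. For the first, use
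\begin{equation}\label{eq:theta}
\dot\Theta=d\Theta_\sigma(\dot w)+\partial_y\psi\,\big(\dot F-dF_\sigma(\dot w)\big),
\end{equation}
and let $\lambda$ be a large constant multiple of $(\lambda_0,\sigma,\Theta_\sigma)$.

(iii) On the set in question, $\Delta/h^2=O(\nu)$ and $F-m=O(\Delta)$. By (i) and (\ref{eq:small}), $\dot\lambda=o(\nu)$ for every $\lambda$. By (ii), $\dot\Theta<0$ along every section, and the section principle finishes the proof.
\end{proof}

Lemmas \ref{lem:levels} and \ref{lem:drift} also hold, with the same proofs, for a chart that depends on a real parameter which stays fixed during the motion. In that case $p$ is a type on pairs consisting of $w$ and the parameter. All tame functions may depend on both, while $d$ and $\nabla$ act on $w$ only.

Write $\Delta_i=e_{i+1}-e_i$ and $\Theta_i=(F-e_i)/\Delta_i$. Call gap $i$ \emph{fast} if $D_{e_i}\lambda=o(\Delta_i/h^2)$ for every $\lambda$. Otherwise it is \emph{slow}, and
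\begin{equation}\label{eq:slow}
\Delta_i/h^2\le|D_{e_i}\lambda|\quad\text{near $p$, for some $\lambda$.}
\end{equation}
The fast gaps separate the levels into \emph{clusters}. The \emph{zone} of a cluster is the set of $(w,\zeta)$ at which $F$ lies between the extreme levels of the cluster, or at most two thirds of the way across an adjacent fast gap. If $\Omega$ is the distance between the extreme levels and $e$ is any level of the cluster, then
\begin{equation}\label{eq:width}
\Omega/h^2\le|D_e\lambda|\quad\text{near $p$, for some $\lambda$.}
\end{equation}
To see this when $\Omega>0$, apply (\ref{eq:slow}) to the largest gap of the cluster and use (\ref{eq:small}).

The following length bound is the main estimate. It plays the role of the control functions of \cite{kmp}, where the base is a single radial variable.

\begin{lemma}\label{lem:length}
Choose one level in each cluster. There are $W\in p$ and $C<\infty$ with the following properties over $W$.
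\begin{itemize}
\item[(a)] For every fast gap, $\dot\Theta_i<0$ where $1/3\le\Theta_i\le2/3$.
\item[(b)] If an arc stays in the zone of a cluster with chosen level $e$, then
\[
\int\big(|\dot\zeta|+|\dot w+\nabla e|/h\big)\,dt\le C.
\]
\end{itemize}
Consequently, cutting an arc over $W$ at the midpoints of the fast gaps gives at most $N$ pieces. Each piece lies in one zone, the clusters occur in descending order, and $\int|\dot\zeta|\,dt\le NC$.
\end{lemma}

\begin{proof}
Part (a) follows from lemmas \ref{lem:levels} and \ref{lem:drift}(iii), and the last assertion follows from (a) and (b). We prove (b), shrinking $W$ finitely many times. It suffices to treat a compact time interval. On such an interval $\int\nu<\infty$, because $\nu\le2|g|/h$.

Write $D=D_e$. Call a tame function $\omega\ge0$ on $B$ \emph{negligible} if $\omega\le D\Lambda$ near $p$ for some scalar $\Lambda$. Sums and positive constant multiples of negligible functions are negligible. So is every $|D\lambda|$, since each component of $D\lambda$ has constant sign. By lemma \ref{lem:levels}, we have $|F-e|\le2s/c+\Omega$ in the zone. Hence (\ref{eq:width}) and lemma \ref{lem:drift}(i) give a negligible $\omega_0$ such that, in the zone,
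\begin{equation}\label{eq:zone}
|\dot w+\nabla e|=O(h(\nu+\omega_0)),\qquad \dot\lambda=D\lambda+o(\nu+\omega_0)\quad\text{for every }\lambda.
\end{equation}

\emph{Step 1: negligible functions have small integrals.} Let $\omega$ be negligible and $\varepsilon>0$. Choose $\Lambda$ with $\omega+\omega_0\le D\Lambda$. For $W$ small enough, (\ref{eq:zone}) gives $2\dot\Lambda\ge D\Lambda-\varepsilon\nu$, and $\Lambda$ varies by at most $1/2$ on $W$. This proves the first inequality below. The second, for any fixed $\lambda$ and small enough $W$, follows from the first and (\ref{eq:zone}):
\begin{equation}\label{eq:int}
\int\omega\le1+\varepsilon\int\nu,\qquad \int|\dot\lambda|\le1+2\varepsilon\int\nu .
\end{equation}

\emph{Step 2: descent up to a negligible term.} Write $\Psi$ for $\Psi(w,F)$. There is a negligible $\omega$ such that, throughout the zone,
\begin{equation}\label{eq:descent}
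\dot\Psi\le s\,\partial_y\Psi\,(\omega-\nu/8)\ \text{ off the levels},\qquad
\dot F-\dot e_i\le s(\omega-\nu/8)\ \text{ where }F=e_i .
\end{equation}
Indeed, by lemma \ref{lem:drift}(ii) and (\ref{eq:zone}), this holds along each section with a negligible function that depends on the section. Let $\omega(w)\in[0,\infty]$ be the least value that works for all points of the zone over $w$. Negligible functions are at most $|\nabla e|/h$ near $p$. If $\omega$ were infinite, some section would require a value above $1+|\nabla e|/h$, which is impossible. So $\omega$ is finite. Some section requires at least $\omega/2$, and therefore $\omega$ is negligible.

\emph{Step 3: a truncated potential.} With the convention $1/0=\infty$, define
\[
V(w,y)=\int_{e_1}^y\min\Big(\partial_y\Psi(w,y'),\frac1{h^2\omega}\Big)\,dy' .
\]
On each of finitely many substrips, $V$ is $\Psi$ or $y/(h^2\omega)$, plus a tame function of $w$. So $V$ is tame, continuous and between $0$ and $N$. It is $C^1$ in each open strip, because adjacent expressions have the same value and the same $y$-derivative on their common boundary. Put
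\[
\chi=\partial_yV/\partial_y\Psi\in(0,1],\qquad \kappa=s\,\partial_yV=\min(s\,\partial_y\Psi,\ \nu/\omega).
\]
By (\ref{eq:descent}), $\chi\dot\Psi\le\kappa(\omega-\nu/8)$. If $\nu\le16\omega$, then $\kappa\le16$ and this is at most $16\omega$. If $\nu>16\omega$, then $\kappa\ge c$ and it is at most $-c\nu/16$. In both cases
\[
\chi\dot\Psi\le17\omega-c\nu/16 .
\]
Along a section, (\ref{eq:theta}) gives $\dot V-\chi\dot\Psi=dV_\sigma(\dot w)-\chi\,d\Psi_\sigma(\dot w)$. The functions $V_\sigma$ and $\Psi_\sigma$ are bounded, so by (\ref{eq:zone}) this is at most $c\nu/32$ plus a negligible function. As in step 2, one negligible function serves for the whole zone. Thus, off the levels,
\begin{equation}\label{eq:V}
\dot V\le\omega_1-c\nu/32,\qquad\text{with $\omega_1$ negligible.}
\end{equation}

\emph{Step 4: integration.} At almost every time at which $F=e_i$, we have $\dot F=\dot e_i$, and so $\nu\le8\omega$ by (\ref{eq:descent}). The remaining times form countably many intervals, and we integrate (\ref{eq:V}) over each of them.

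Put $V_i(w)=V(w,e_i(w))$. If an interval begins and ends at the same level $e_i$, the decrease of $V$ across it is at most the variation of $V_i$ there. By uniform continuity of $\Psi$ along the arc, there are only finitely many other intervals. Each of these ends at the level at which the next one begins, so their contributions telescope up to variations of the $V_i$. Altogether,
\[
\int\nu\le8\int\omega+\frac{32}{c}\Big(N+\int\omega_1+2\sum_i\int|\dot V_i|\Big).
\]
By (\ref{eq:int}) with $\varepsilon$ small, the right side is at most a constant plus $\frac12\int\nu$. Hence $\int\nu$ is bounded by a constant. Now (b) follows from (\ref{eq:zone}), (\ref{eq:int}) and $|\dot\zeta|\le4\nu+2|\dot\lambda_0|$.
\end{proof}

We next construct charts around a sheet $M=\{u(a):a\in U\}$ of dimension $k<n$, where $u$ is the graph parametrisation. Let $q$ be a type on $U$. Let $E(a)$ be a tame matrix whose columns are an orthonormal basis of the normal space at $u(a)$. Call a tame function $\delta\ge0$ \emph{small} if $\delta=o(d(\cdot,\Sigma))$ along $q$ for every thin $\Sigma$. When $k=0$, every constant is small.

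The first chart has round spheres as fibres. Let $\mathcal D$ be a set of small germs along $q$ that contains $0$, is closed under doubling, and contains every nonnegative tame germ below one of its members. By cell decomposition, the sets
\[
\{(a,r):a\in U',\ \delta^-(a)<r<\delta^+(a)\},\qquad U'\in q,\quad\delta^-\in\mathcal D,\quad0<\delta^+\notin\mathcal D,
\]
generate a type $p(\mathcal D)$ on $U\times(0,\infty)$. Here $\delta^+=\infty$ is allowed. Along this type, $\delta^-/r\to0$ and $r/\delta^+\to0$.

\begin{lemma}\label{lem:sphere}
The map $X((a,r),\zeta)=u(a)+rE(a)\zeta$, $|\zeta|=1$, is a chart at $p(\mathcal D)$, with $h=r$ and metric $|du|^2+dr^2$.
\end{lemma}

\begin{proof}
Take $I=du+E\zeta\,dr$, $J=E$, $R=dE\,\zeta$ and $\lambda_0=E$. Then (C1) is immediate. For (C2), note that $\ip{E\zeta}{dE\,\zeta}=0$ and $\ip{\partial_iu}{\partial_jE\,\zeta}=-\ip{\partial_{ij}u}{E\zeta}$.

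By lemma \ref{lem:log}, (C3) holds if every thin subset of $\R^{k+1}$ is at distance at least $r/2$ from $(a,r)$ near $p(\mathcal D)$. Such a set lies in the union of finitely many graphs $r=\vartheta_j(a)$ and, if $k\ge1$, a set $\Sigma\times\R$ with $\Sigma$ thin. Enlarge $\Sigma$ so that lemma \ref{lem:log} applies to each $\vartheta_j$. Since $d(\cdot,\Sigma)\notin\mathcal D$, we have $r=o(d(a,\Sigma))$. So each $\vartheta_j$ changes by a factor $1+o(1)$ within distance $r$ of $a$. Also $|\vartheta_j|/r$ tends to $0$ or to $\infty$. The distance bound follows.
\end{proof}

The second chart fills the spheres of a prescribed radius $\delta(a)$. Flat discs would not satisfy (C1) and (C2), because the radius varies, so we use spherical caps. Let $b(a)\in\R^n$ be the gradient of $\delta$ on $M$. For $|\zeta|\le1$, put
\[
Y(a,\zeta)=E\zeta+\beta b,\qquad \beta=\frac{1-|\zeta|^2}{1+\sqrt{1+|b|^2(1-|\zeta|^2)}} .
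\]
Here $\beta$ is the nonnegative solution of $2\beta=1-|Y|^2$. The values of $Y$ are therefore exactly the vectors with $|Y|\le1$ and
\begin{equation}\label{eq:cap}
2\ip{\partial_iu}{Y}=\partial_i\delta\,(1-|Y|^2),\qquad i=1,\dots,k.
\end{equation}

\begin{lemma}\label{lem:cap}
Let $\delta>0$ be small. Then $X=u+\delta Y$ is a chart at $q$, with $h=\delta$ and metric $|du|^2+d\delta^2$. For $a$ near $q$, every point $u(a)+E(a)z$ with $|z|\le\delta(a)$ can be written as $X(\tilde a,\zeta)$, with $(\tilde a,\zeta)$ a $C^1$ function of $(a,z)$. Moreover $|\tilde a-a|=o(\delta(a))$, and $\tilde a=a$ when $|z|=\delta(a)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:log} gives (C3). It also shows that $b$, $\delta\,d^2\delta$ and $\delta\,d^2u$ tend to zero, uniformly within distance $\delta(a)$ of $a$. Take $I=du+Y\,d\delta$, $J=\partial_\zeta Y=E+O(|b|)$ and $R=\partial_aY$. Let $\lambda_0$ be a large constant multiple of $(E,b)$.

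By (\ref{eq:cap}), $|Iv|^2=|du(v)|^2+d\delta(v)^2$. Differentiating (\ref{eq:cap}) in $\zeta$ gives $I^TJ=0$. Differentiating it in $a_j$ gives
\[
\ip{I\partial_i}{R\partial_j}=\tfrac12\partial_{ij}\delta\,(1-|Y|^2)-\ip{\partial_{ij}u}{Y},
\]
which is symmetric in $i,j$. This proves (C1) and (C2), using only that $b\to0$.

Let $\theta=u(a)+E(a)z$ and $Q(a')=\delta(a')+|\theta-u(a')|^2/\delta(a')$. Substitute $a'=a+\delta(a)v$ with $|v|\le1$. Then $Q/\delta(a)$ equals a constant plus $|du_a(v)|^2$, up to $o(1)$ in $C^2$. So $Q$ has a unique critical point $\tilde a$ in this ball. It is nondegenerate and corresponds to $v=o(1)$. The critical point equation is (\ref{eq:cap}) for $Y=(\theta-u(\tilde a))/\delta(\tilde a)$.

If $|z|=\delta(a)$, then $a$ solves this equation, so $\tilde a=a$. Conversely, suppose $|Y|=1$. Then $\tilde a$ is a critical point of $|\theta-u(\cdot)|^2$, which is strictly convex on the ball, so $\tilde a=a$ and $|z|=\delta(a)$. Since $Y=o(1)$ at $z=0$, continuity in $z$ gives $|Y|\le1$ whenever $|z|\le\delta(a)$.
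\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Suppose that $\theta$ visits both $\mathcal A$ and its complement at arbitrarily late times. We prove the following for every nonempty tame $M$ of dimension $k<n$, by induction on $k$.
\begin{quote}
(H) Eventually $d(\theta,M)>0$, and $d(\theta,M_1)/d(\theta,M)$ converges as $t\to T$ for every tame $M_1\supset M$.
\end{quote}
Taking $M=\partial\mathcal A$ then gives a contradiction. Property (H) passes to finite unions, since the ratio for a union is the maximum of the ratios for its parts. So let $M=\{u(a):a\in U\}$ be a sheet, and put $r(t)=d(\theta(t),M)$.

\emph{Step 1: the nearest point does not oscillate.} If $k=0$, we take $a(t)$ constant and there is nothing to prove in this step. Let $k\ge1$. By induction, $r/d(\theta,M')$ converges for every nonempty tame $M'\subset\overline M$ of dimension less than $k$. If one of these limits is positive, then (H) for $M'$ implies (H) for $M$. So assume that they are all zero.

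Let $a(t)\in\overline U$ be the base coordinate of a point of $\overline M$ nearest to $\theta(t)$. Given a thin $\Sigma\supset\partial U$, let $M'$ be the part of $\overline M$ over $\Sigma$, which has dimension less than $k$. A shortest segment from $a(t)$ to $\Sigma$ lifts to a path in $\overline M$ that ends in $M'$ and has length at most $C\,d(a(t),\Sigma)$. Thus $d(\theta,M')\le r+C\,d(a,\Sigma)$. It follows that, for every thin $\Sigma$,
\begin{equation}\label{eq:deep}
d(a(t),\Sigma)>0\ \text{ eventually},\qquad r(t)/d(a(t),\Sigma)\to0 .
\end{equation}
By lemma \ref{lem:log}, $r|d^2u|\to0$ uniformly within distance $3r$ of $a(t)$. So at late times the nearest point is unique and nondegenerate, and $a(t)$ is locally absolutely continuous. By (\ref{eq:deep}), it eventually avoids the boundary of each tame set. The tame sets that eventually contain $a(t)$ therefore form a type $q$.

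If $r=0$ eventually, then $\theta=u(a)$ does not oscillate, contrary to our assumption. So $r>0$ at arbitrarily late times. Note also that every tame $\delta>0$ with $\limsup r/\delta(a)>0$ is small. Indeed, $\delta/d(\cdot,\Sigma)$ has a limit along $q$, and (\ref{eq:deep}) forces this limit to be zero.

\emph{Step 2: the case where $r$ has a tame scale.} Suppose that $0<\limsup r/\delta(a)<\infty$ for some tame $\delta>0$. Multiply $\delta$ by a constant so that $r\le\delta(a)/2$ eventually. By lemma \ref{lem:cap}, $\theta=X(\tilde a,\zeta)$. Since $|\tilde a-a|=o(\delta)$ and $\delta$ is small, $\tilde a(t)$ eventually lies in each member of $q$, and $\delta(\tilde a)/\delta(a)\to1$. By lemma \ref{lem:length}, $\zeta$ converges. Hence $Y$ converges to some $Y_\infty$. For $M_1\supset M$,
\[
\frac{d(\theta,M_1)}{\delta(\tilde a)}=\frac{d\big(u(\tilde a)+\delta(\tilde a)Y_\infty,\,M_1\big)}{\delta(\tilde a)}+o(1).
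\]
The fraction on the right is a bounded tame function of $\tilde a$, so it converges. For $M_1=M$ the limit is $\limsup r/\delta(a)>0$. This proves (H).

\emph{Step 3: reduction of the remaining case.} Now, for every tame $\delta>0$, either $r/\delta(a)\to0$ or $\limsup r/\delta(a)=\infty$. Let $\mathcal D$ consist of $0$ and the germs of the second kind. Use the sphere chart at $p=p(\mathcal D)$, with $w=(a,r)$. We claim that
\begin{equation}\label{eq:claim}
r(t)>\delta(a(t))\ \text{ eventually, for every }\delta\in\mathcal D .
\end{equation}
Given this, $w(t)$ eventually lies in each member of $p$. By lemma \ref{lem:length}, $\zeta$ converges to some $\zeta_\infty$. Then $d(\theta,M_1)/r=d(X(w,\zeta_\infty),M_1)/r+o(1)$ converges, and (H) holds. It remains to prove (\ref{eq:claim}).

\emph{Step 4: the claim when $\mathcal D=\{0\}$.} Take a set $W=\{a\in U',\,0<r<\delta^+\}$ as in lemma \ref{lem:length}, on which each $\partial_re_i$ has constant sign. If (\ref{eq:claim}) fails, there is an open time interval on which $w\in W$ and at whose ends $r=0$. Cut it into pieces as in lemma \ref{lem:length}. On a piece with chosen level $e$, the derivative of $\log r$ is $-\partial_re/r$ plus an integrable error.

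Let $e$ and $\tilde e$ be the chosen levels of the first and last pieces, so that $\tilde e\le e$. Since $\log r\to-\infty$ at both ends, we must have $\partial_re<0$ and $\partial_r\tilde e>0$. For fixed $a$, every level tends to $f(u(a))$ as $r\downarrow0$, by continuity of $f$. Hence $e<f(u(a))<\tilde e$, a contradiction.

\emph{Step 5: the claim when $\mathcal D\ne\{0\}$.} Suppose that (\ref{eq:claim}) fails for $\delta_0$. Choose
\[
W=\{a\in U',\ \delta_1\le r<\delta^+\}\in p,\qquad \delta_1\in\mathcal D,\quad\delta_1>0,\quad\delta_1\ge\delta_0,
\]
on which lemmas \ref{lem:levels} and \ref{lem:length} hold. Require also that (\ref{eq:slow}) holds on $W$ for every slow gap, with $\lambda$ bounded on $W$. Put $\ell=\log(r/\delta_1(a))$, and note that $\nabla\ell$ is tame. Along the trajectory,
\begin{equation}\label{eq:osc}
\liminf\ell\le0,\qquad\limsup\ell=\infty .
\end{equation}

Let $p'=p(\{\delta:\delta=O(\delta_1)\})$. For each member of $p'$ there is a $K_0$ with the following property: for every $K_1>K_0$, the member contains all points with $K_0\le\ell\le K_1$ and $a$ near $q$. Along $p'$ we have $r|\nabla\delta_1|/\delta_1\to0$, and so $r|\nabla\ell|\to1$. Since $W\in p'$, we may use the same levels at $p'$ as at $p$. By the choice of $W$, a gap that is slow at $p$ is slow at $p'$. Equivalently, a gap that is fast at $p'$ is fast at $p$.

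Give each cluster at $p'$ the sign ($-$, $0$ or $+$) of $D_e\ell$ near $p'$, where $e$ is its chosen level. Let gap $i$ separate adjacent clusters with different signs and chosen levels $e,\tilde e$. We show that the trajectory eventually stays on one side of a threshold in this gap.

The gap is fast at $p'$, so by (\ref{eq:width}) and (\ref{eq:small}) both clusters have width $o(\Delta_i)$. By (C3), the functions $D_e\ell$, $D_{\tilde e}\ell$ and $D_{e_i}\ell$ differ by $O(\Delta_i/r^2)$. The first two have different signs, so
\begin{equation}\label{eq:turn}
D_{e_i}\ell=O(\Delta_i/r^2)\quad\text{along }p'.
\end{equation}

Consider the cap chart for $\delta=\rho\delta_1$, with $\rho$ as a fixed parameter, and identify $(a,\rho)$ with $(a,r)=(a,\rho\delta_1(a))$. Its metric is the restriction of $|du|^2+dr^2$ to the level sets of $\ell$. Its gradients are therefore the orthogonal projections onto $(\nabla\ell)^\perp$ of the gradients in the sphere chart, and it inherits (C3) at $p'$. It satisfies (C1) and (C2) because $b\to0$ along $p'$. By fastness, (\ref{eq:small}) and (\ref{eq:turn}), its operator $D^{\rm cap}$ satisfies, for every $\lambda$,
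\[
D^{\rm cap}_{e_i}\lambda=D_{e_i}\lambda+O\big(r|\nabla\lambda|\,|D_{e_i}\ell|\big)=o(\Delta_i/r^2).
\]

Let $\hat e_j$ be the levels that lemma \ref{lem:levels} gives for the cap chart. Choose $1/3<\alpha_1<\alpha_2<2/3$ so that $[\alpha_1,\alpha_2]$ contains none of the limits of $(\hat e_j-e_i)/\Delta_i$ along $p'$. Then lemma \ref{lem:drift}(iii) applies in the cap chart, and gives $\dot\Theta_i<0$ where $\Theta_i\in[\alpha_1,\alpha_2]$. This holds near $p'$, and hence for every large fixed $\rho$ and all $a$ near $q$. Fix $\rho>1$ that works for all gaps at which the sign changes.

Define $\hat w(t)=(a,r)$ when $r\ge\rho\delta_1(a)$, and $\hat w(t)=(\tilde a,\rho\delta_1(\tilde a))$ otherwise, with $\tilde a$ from lemma \ref{lem:cap}. The two formulas agree when $r=\rho\delta_1(a)$. So the function
\[
\hat\Theta_i(t)=\frac{f(\theta(t))-e_i(\hat w(t))}{\Delta_i(\hat w(t))}
\]
is defined and locally absolutely continuous at all late times. Its derivative is negative at almost every time when its value is in $[\alpha_1,\alpha_2]$. We have just shown this for $r<\rho\delta_1$. For $r\ge\rho\delta_1$ it is lemma \ref{lem:length}(a) on $W$, since the gap is fast at $p$. Hence either $\hat\Theta_i\le2/3$ at all late times, or $\hat\Theta_i\ge1/3$ at all late times.

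Consequently, at late times with $\ell\ge\log\rho$, the trajectory lies in the zones of a fixed set of consecutive clusters at $p'$, all with the same sign. Apply lemma \ref{lem:length} at $p'$, on a member where these signs are constant and $r|\nabla\ell|\le2$. Take $K_0\ge\log\rho$ for this member, and $K_1>K_0+2NC$. A late arc with $K_0\le\ell\le K_1$ splits into at most $N$ pieces, each in the zone of one of these clusters. On each piece, $\dot\ell$ is $D_e\ell$ plus an error of $L^1$ norm at most $2C$. So $[K_0,K_1]$ cannot be crossed in both directions at late times. This contradicts (\ref{eq:osc}), and completes the proof of (\ref{eq:claim}), of (H), and of the theorem.
\end{proof}

The theorem can be applied at every time, and this gives a statement about the whole trajectory.

\begin{corollary}\label{cor:finite}
Let $T=\infty$ in theorem \ref{thm:main}. For every tame $\mathcal A\subset\R^{1+n}$, the set $\{t:(t,\theta(t))\in\mathcal A\}$ is a finite union of points and intervals. For every tame function $\phi$, the function $\phi(t,\theta(t))$ is eventually monotone.
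\end{corollary}

\begin{proof}
The curve $(t,\theta(t))$ is a trajectory of $f(\theta)-t$, with gradient $(-1,g)$. Its time reversal is a trajectory of the negative of this function. By theorem \ref{thm:main}, membership in $\mathcal A$ is constant just before each time, just after each time, and near infinity. Compactness gives the first assertion.

For the second, partition $\R^{1+n}$ into cells on which $\phi$ is $C^1$. The curve eventually stays in one cell. There, $\phi$ is locally absolutely continuous along the curve, and its derivative agrees almost everywhere with a tame function of $(t,\theta)$. That function eventually has constant sign.
\end{proof}

\section{Linearisation of ReLU Networks}\label{sec:relu}

Consider a network with parameters $\theta=(W_l,b_l)_{l=1}^L$, arbitrary widths and optional biases:
\[
z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}(z_l)_++b_{l+1},\qquad \mathcal N_\theta(x)=z_L .
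\]
Given inputs $x_1,\dots,x_m$, a $C^1$ cost $\mathcal C\ge0$ and a weight decay $\tau\ge0$, the training loss is
\[
\mathcal L(\theta)=\mathcal C\big(\mathcal N_\theta(x_1),\dots,\mathcal N_\theta(x_m)\big)+\tau|\theta|^2 .
\]

As in \cite{basu}, we represent the ReLU on sample $i$ by a diagonal gate matrix, so that $(z_{l,i})_+=G_{l,i}z_{l,i}$. A gate is $1$ or $0$ when its preactivation is positive or negative, and may take any value in $[0,1]$ when the preactivation is zero. Let $\mathcal G(\theta)$ be the convex hull of the vectors that backpropagation returns for these choices. A \emph{training trajectory} is a locally absolutely continuous solution of $\theta'\in-\mathcal G(\theta)$ on $[0,\infty)$. This includes every Clarke subgradient trajectory.

The next lemma is a case of the projection formula and chain rule in \cite{bdls,davis,boltepauwels}.

\begin{lemma}\label{lem:relu}
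There is a vector field $g$ that satisfies (\ref{eq:chain}) for $f=\mathcal L$, such that every training trajectory satisfies $\theta'=-g(\theta)$ almost everywhere. It vanishes wherever $0\in\mathcal G(\theta)$, and it is tame if $\mathcal C$ is tame.
\end{lemma}

\begin{proof}
Partition parameter space into semialgebraic $C^1$ cells on which all training preactivations have constant sign. On each cell the training outputs are polynomials in $\theta$. Let $g$ be the gradient of the restriction of $\mathcal L$ to the cell.

A preactivation that vanishes on a cell has zero derivative along it, so its gate does not affect tangential derivatives. By induction over the layers, every element of $\mathcal G(\theta)$ has tangential projection $g(\theta)$.

For an absolutely continuous curve, all but countably many times are accumulation points of the times spent in the current cell. So, almost everywhere, the velocity is tangent to that cell and the derivative of $\mathcal L$ can be computed within it. This gives both (\ref{eq:chain}) and $\theta'=-g(\theta)$.
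\end{proof}

In particular, $\frac{d}{dt}\mathcal L=-|\theta'|^2$, and so
\begin{equation}\label{eq:sqrt}
|\theta(t)-\theta(0)|\le\sqrt{t\,\mathcal L(\theta(0))}.
\end{equation}
The map $\mathcal G$ is locally bounded and has convex values and a closed graph. Local solutions therefore exist from every initialisation, and (\ref{eq:sqrt}) extends them to all times.

\begin{theorem}\label{thm:relu}
Suppose that $\mathcal C$ is semialgebraic, or that $\mathcal C$ is analytic and $\tau>0$. Then every training trajectory has the following properties.
\begin{itemize}
\item[(i)] The time axis splits into finitely many points and intervals, on each of which every training preactivation has constant sign.
\item[(ii)] Every semialgebraic function of $(t,\theta(t))$ is eventually monotone. In particular, for every input $x$, each coordinate of $\mathcal N_{\theta(t)}(x)$ has a limit in $[-\infty,\infty]$.
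\item[(iii)] If $\mathcal C$ has bounded sublevel sets, as the square loss does, then the training predictions converge to a finite limit along a path of finite length.
\end{itemize}
\end{theorem}

\begin{proof}
If $\tau>0$, the trajectory is bounded. An analytic cost can then be made tame by multiplying it by a compactly supported semialgebraic $C^1$ cutoff that equals $1$ near the outputs. So lemma \ref{lem:relu} and corollary \ref{cor:finite} apply in both cases. They give (i) and (ii), since preactivations are semialgebraic in $\theta$. In (iii), the training predictions are bounded because the loss decreases, and each of their coordinates is eventually monotone.
\end{proof}

Likewise, the predicted class of a test input and the rank of a layer change only finitely many times, and every layer that is not eventually zero converges in direction. Combining the theorem with the balance relations describes the layers when the weights diverge.

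\begin{corollary}\label{cor:growth}
Let $\mathcal C$ be semialgebraic, let $\tau=0$, and suppose there are no biases. Either $\theta(t)$ converges, or all layer norms tend to infinity and there is an $\alpha\in[0,1/2]$ with
\[
|W_l|_F/|W_{l'}|_F\to1,\qquad |W_l|_F=t^{\alpha+o(1)}\qquad\text{for all }l,l'.
\]
In either case, the entry $(j,j')$ of $W_lW_l^T-W_{l+1}^TW_{l+1}$ is eventually constant whenever units $j$ and $j'$ have the same nonzero final sign on each sample.
\end{corollary}

\begin{proof}
For a given choice of gates, let $\pi_i$ be the backpropagated derivative with respect to $(z_{l,i})_+$, and drop the index $l$ from $G$ and $z$. Then
\[
W_l'W_l^T=-\sum_iG_i\pi_iz_i^T,\qquad W_{l+1}^TW_{l+1}'=-\sum_i\pi_iz_i^TG_i .
\]
So the entry $(j,j')$ has derivative
\[
-\sum_i(G_{i,jj}-G_{i,j'j'})(\pi_{ij}z_{ij'}-z_{ij}\pi_{ij'}),
\]
or a convex combination of such expressions; compare \cite{duhulee,basu,lejegelka}. With theorem \ref{thm:relu}(i), this proves the last assertion. Taking $j=j'$ shows that $|W_l|_F^2-|W_{l+1}|_F^2$ is constant at all times.

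By theorem \ref{thm:relu}(ii), either $\theta$ converges or $|\theta|\to\infty$. In the second case the layer norms all diverge, and their ratios tend to $1$. The quantity $t\frac{d}{dt}\log|\theta|$ agrees almost everywhere with a semialgebraic function of $(t,\theta)$, which has a limit $\alpha\ge0$ along the trajectory. Integration gives $\log|\theta|/\log t\to\alpha$, and (\ref{eq:sqrt}) gives $\alpha\le1/2$.
\end{proof}

\section{Example}\label{sec:example}

We check that the divergent case occurs on an open set of initialisations. The labels come from an ill-posed factorisation problem of Gillis and Kumar \cite{gillis}. Take three orthonormal inputs, two hidden units, two outputs, no biases and no weight decay, so that
\[
\mathcal L=\Big|\,W_2(W_1)_+-\begin{pmatrix}1&-1&0\\0&0&1\end{pmatrix}\Big|_F^2 .
\]
The loss is never zero, because a cone generated by two vectors that contains both $(1,0)$ and $(-1,0)$ is a line. Its infimum is zero, as one sees from
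\[
W_2=\begin{pmatrix}1&-1\\ \varepsilon&\varepsilon\end{pmatrix},\qquad
W_1=\begin{pmatrix}1&0&1/(2\varepsilon)\\0&1&1/(2\varepsilon)\end{pmatrix}.
\]

By (\ref{eq:chain}), $\mathcal L$ is constant on each cell of $\{g=0\}$, so it has a least value $\mathcal L_*>0$ on that set. A bounded trajectory converges to some $\theta_\infty$. Its velocity is square integrable and $\mathcal G$ has a closed graph, so $0\in\mathcal G(\theta_\infty)$ and $\mathcal L(\theta_\infty)\ge\mathcal L_*$. Therefore every trajectory that starts in the nonempty open set $\{\mathcal L<\mathcal L_*\}$ is unbounded.

Theorems for bounded trajectories do not apply here. Moreover, the training outputs are bounded and homogeneous in $\theta$, so they vanish at the limiting direction of the weights. Knowledge of that direction does not determine the limiting predictions.

\section{Discussion and Conclusion}\label{sec:concl}

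We have shown that gradient flow on a ReLU net with the square loss cannot oscillate. Its training predictions converge, its activation pattern is constant after a finite time, and its semialgebraic statistics are eventually monotone. No assumption is needed on the depth, the widths, the finite dataset or the size of the weights. The same non-oscillation holds for the cross-entropy loss with weight decay.

The results are qualitative. They give no bound on the number of switches or on the time of the last one, and they do not say that the limiting loss is optimal. The final pattern may contain zero preactivations, in which case the flow slides along a kink.

Two extensions remain open. For the cross-entropy loss without weight decay, the cutoff argument gives finitely many switches in each bounded time interval. It does not reach infinite time, because lemma \ref{lem:log} fails for the unrestricted exponential. For discrete gradient descent, the iterates can zigzag across a kink, so only the convergence of predictions, and not the finiteness of switches, can be expected to carry over.

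\begin{thebibliography}{99}\small

\bibitem{bah} B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 2022.

\bibitem{basu} S. Basu, K. Mukherjee and S. Vasudevan. Layer dynamics of linearised neural nets. arXiv:1904.10689, 2019.

\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 2007.

\bibitem{boltepauwels} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 2021.

\bibitem{boursier} E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939, 2022.

\bibitem{dacunto} D. D'Acunto and K. Kurdyka.<!-- --> Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.}, 2006.

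\bibitem{dana} L. Dana, F. Bach and L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977, 2025.

\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.

\bibitem{vdm} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 1996.

\bibitem{vds} L. van den Dries and P. Speissegger. O-minimal preparation theorems. In \emph{Model Theory and Applications}, Quaderni di Matematica 11, 2002.

\bibitem{duhulee} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.

\bibitem{fortunysanz} P. Fortuny and F. Sanz. Gradient vector fields do not generate twister dynamics. \emph{J. Differential Equations}, 2001.

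\bibitem{gallon} D. Gallon, A. Jentzen and F. Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641, 2022.

\bibitem{gillis} N. Gillis and A. Kumar. Exact and heuristic algorithms for semi-nonnegative matrix factorization. \emph{SIAM J. Matrix Anal. Appl.}, 2015.

\bibitem{grandjean} V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. \emph{J. Differential Equations}, 2007.

\bibitem{grandjeansanz} V. Grandjean and F. Sanz. On restricted analytic gradients on analytic isolated surface singularities. \emph{J. Differential Equations}, 2013.

\bibitem{jitelgarsky} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.

\bibitem{joszli} C. Josz and X. Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536, 2023.

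\bibitem{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 1998.

\bibitem{kmp} K. Kurdyka, T. Mostowski and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.}, 2000.

\bibitem{kp} K. Kurdyka and A. Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43, 2006.

\bibitem{laisong} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem{lejegelka} T. Le and S. Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. \emph{ICLR}, 2022.

\bibitem{lim} L.-H. Lim, M. Micha{\l}ek and Y. Qi. Best $k$-layer neural network approximations. \emph{Constr. Approx.}, 2022.

\bibitem{lionrolin} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier}, 1997.

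\bibitem{loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.

\bibitem{moussu} R. Moussu. Sur la dynamique des gradients. Existence de vari\'et\'es invariantes. \emph{Math. Ann.}, 1997.

\bibitem{sanz} F. Sanz. Non-oscillating solutions of analytic gradient vector fields. \emph{Ann. Inst. Fourier}, 1998.

\end{thebibliography}
\end{document}
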